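# A Linear-Cost Solver for Upwind Discretizations of Singularly Perturbed Convection Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Upwind finite differences on layer-adapted meshes approximate convection-diffusion problems with pointwise errors that do not depend on the perturbation parameter, $\varepsilon$. The theory of preconditioners designed for the resulting linear systems is less complete, and typically assumes exact subdomain solves or a restricted range of $\varepsilon$.

We show that, with $N$ mesh intervals in each of $d$ directions, these systems can be solved to relative accuracy $N^{-p}$ in the maximum norm in $O(N^d)$ operations. This holds for every fixed $p$ and every right-hand side, uniformly in $\varepsilon\in(0,1]$, with setup included and no logarithmic factor. We assume $C^3$ coefficients and piecewise smooth tensor-product meshes that are no finer than the layers require, such as those of Shishkin and Bakhvalov. In the main case, some convection components are bounded away from zero and the others vanish. The method is a two-grid cycle whose convergence factor tends to zero like a power of $N$. Operations are counted in exact arithmetic, and the constants are large.

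**Key words.** singularly perturbed differential equations, layer-adapted meshes, M-matrices, two-grid methods, optimal complexity

**AMS subject classifications.** 65F08, 65N22, 65N55, 65Y20

## 1. Introduction

This paper concerns the cost of solving the linear systems obtained by upwind discretization of

$$-\varepsilon\Delta u-\boldsymbol c\cdot\nabla u+ru=f\ \text{ in }(0,1)^d,\qquad u=0\ \text{ on the boundary},\tag{1.1}$$

where $0<\varepsilon\le1$. On a suitable tensor-product mesh with $N$ intervals per direction, the discretization error can often be bounded in the maximum norm independently of $\varepsilon$ [11]. One would like the same of the solver: accuracy in the maximum norm, no restriction on $\varepsilon$, and work proportional to the number of unknowns. The obstacles are that the matrix is far from normal, that the cells have unbounded aspect ratios, and that different terms dominate in different parts of the mesh.

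Roos [18] showed that diagonal scaling removes $\varepsilon$ from the condition number on Shishkin meshes. Schwarz methods with exact subdomain solves are analysed in [6, 7], and multigrid methods are studied experimentally in [9, 19]. Following work on reaction-diffusion problems [12], MacLachlan, Madden and Nhan [13] built a preconditioner that handles the interior, edge and corner regions separately. In one dimension they confine its spectrum to $[1-C\varepsilon N,1]$. In two dimensions they bound the convergence factor by $C\varepsilon N^2/(1+C\varepsilon N^2)$, assuming an exact solve in the corner. Their method is very fast when $\varepsilon N$ is small, but its iteration counts grow otherwise.

Other known results do not settle the question. The robust multigrid estimates of [14, 17] treat constant-coefficient model problems in two dimensions. Even for diffusion, standard multigrid loses a logarithm in the maximum norm [16, 21]. Solvers for directed Laplacians [3, 4, 10] apply to very general M-matrices, but cost an extra factor that is polylogarithmic (with randomization) or $N^{o(1)}$ (without). Moreover, even a cycle of linear cost with a fixed convergence factor gives only the bound $O(N^d\log N)$ for the tolerance $N^{-p}$. Nested iteration can remove that logarithm, but only down to the discretization error and only for regular data.

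Our main result, Theorem 4.11, is that relative accuracy $\delta$ in the maximum norm is reached in

$$C N^d\Big(1+\frac{\ln(1/\delta)}{\ln N}\Big)\tag{1.2}$$

exact arithmetic operations, with $C$ independent of $\varepsilon$, $N$, $\delta$ and the right-hand side. Every algebraic tolerance therefore costs $O(N^d)$, the order needed to write down the answer. The hypotheses are given in Assumption 2.1. They cover both cases of [13], with variable $C^3$ coefficients, in every dimension, and on graded as well as piecewise uniform meshes. When $r$ is bounded away from zero, they also cover reaction-diffusion problems and, on uniform meshes, many recirculating flows. We know of no earlier bound of the form (1.2) for nonseparable variable coefficients, even with $\varepsilon=1$.

The starting point is the observation in [13] that the stencil keeps its character within each region of the mesh and changes only across thin sets. We apply it on many small cubes. Relaxation solves a shifted, frozen-coefficient problem on each cube by the generalized marching method of Bank and Rose [1], with Fourier transforms for the interface unknowns as in [2, 20]. The coarse operator is a high power of the Jacobi matrix, sampled by the trapezoidal rule as in Nyström's method. Compressing powers of an operator is an established idea [5, 8, 15]. The new point is that our sampled operator is at once nonnegative, sparse, and accurate to any algebraic order. Since it is nonnegative and smaller than the original problem by a power of $N$, the general solver of [10] inverts the coarse system at negligible cost. Since the thin sets are never coarsened, no estimates of smoothness are needed at boundaries, corners or transition points.

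The result determines the asymptotic complexity of the problem. Its constants are large, and we make no claim that the method competes with [13] at present mesh sizes.

**Outline.** Section 2 describes the discretization and isolates the two properties of the matrix that we need. Section 3 constructs the preconditioner. Section 4 analyses its components and ends with the main theorems. Section 5 gives conclusions.

## 2. The $d$-dimensional problem

Throughout, $\|\cdot\|$ is the maximum norm or the matrix norm it induces, $\mathbf 1$ is the vector of ones, and inequalities between vectors or matrices are entrywise. The symbol $e$ ranges over the $2d$ vectors $\pm e_1,\dots,\pm e_d$.

### 2.1. Discretization

Let $N\ge2$. The mesh in direction $k$ is given by a continuous increasing bijection $X_k:[0,N]\to[0,1]$. Nodes are labelled by $x\in\Lambda=\{1,\dots,N-1\}^d$, and the coefficients at node $x$ are evaluated at $(X_1(x_1),\dots,X_d(x_d))$. Put

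$$h_k(t)=X_k(t)-X_k(t-1),\qquad \bar h_k(t)=\tfrac12\big(h_k(t)+h_k(t+1)\big),\qquad c_k^\pm=\max\{\pm c_k,0\}.$$

The upwind scheme is $AU=F$, where $U=0$ outside $\Lambda$ and

$$(AU)(x)=\sum_e a_e(x)\big(U(x)-U(x+e)\big)+rU(x),$$

$$a_{e_k}=\frac{\varepsilon/\bar h_k(x_k)+c_k^+}{h_k(x_k+1)},\qquad a_{-e_k}=\frac{\varepsilon/\bar h_k(x_k)+c_k^-}{h_k(x_k)}.\tag{2.1}$$

For $r\ge0$, $A$ is an irreducibly diagonally dominant M-matrix, so $A^{-1}\ge0$. Its diagonal is $D=r+\sum_ea_e$.

### 2.2. Boundary layer fitted meshes

**Assumption 2.1.** There is a constant $K\ge1$ for which the following hold.

(a) The $C^3([0,1]^d)$ norms of $c_1,\dots,c_d$ and $r$ are at most $K$, and $r\ge0$.

(b) Each $X_k$ has a set $\Sigma_k$ of at most $K$ breakpoints, including $0$ and $N$. Elsewhere $X_k$ is $C^4$, $X_k'>0$, and
$$|X_k^{(j+1)}(t)|\le K X_k'(t)\operatorname{dist}(t,\Sigma_k)^{-j},\qquad j=1,2,3.$$

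(c) Each direction $k$ is of one of three types.

- *Exponential:* $|c_k|\ge1/K$ everywhere, and the mesh widths are at least $\varepsilon/(KN)$.
- *Parabolic:* $c_k\equiv0$, and the mesh widths are at least $\sqrt\varepsilon/(KN)$.
- *General:* $|c_k|<N^{-1/8}$ at no more than $KN^{d-1/K}$ nodes, and the mesh widths are at least $1/(KN)$.

(d) Some direction is exponential, or $r\ge1/K$.

On a Shishkin mesh $X_k$ is piecewise linear, so (b) is immediate. The two cases of [13] have two exponential directions, or one exponential and one parabolic direction. On a Bakhvalov mesh, $X_k(t)$ is a multiple of $-\ln(1-t/t_*)$ up to a breakpoint below $t_*$, and is linear afterwards. On the graded part $X_k^{(j+1)}/X_k'=j!/(t_*-t)^j$, so (b) holds again. The general type allows $c_k$ to change sign.

### 2.3. Two properties of the scaled matrix

Write $B=(2D)^{-1}A=I-P$. Then $P$ is the damped Jacobi matrix,

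$$(Pv)(x)=\tfrac12v(x)+\sum_ep_e(x)v(x+e),\qquad p_e\ge0,\qquad\sum_ep_e\le\tfrac12,\tag{2.2}$$

with $p_e=a_e/(2D)$ and $v=0$ outside $\Lambda$. Note that $\|P\|\le1$ and $\|B\|\le1$. The solver uses only the following properties.

**Definition 2.2.** Fix $K\ge1$, $b\ge0$, an integer $s\ge1$, and $0<\kappa<1$. Let $L$ be the largest power of two not exceeding $N^\kappa$, and tile $\mathbb Z^d$ by cubes of $L^d$ points. Let $\Lambda$ be any subset of $\{1,\dots,N\}^d$. A matrix $B=I-P$ of the form (2.2) is *admissible* if:

**(H1)** $B$ is invertible and $\|B^{-1}\|\le KN^b$.

**(H2)** All but $KN^{d-\kappa}$ nodes lie in *regular* cubes. A cube is regular if it is contained in $\Lambda$ and, on it, each $p_e$ varies by at most $KN^{-\kappa}$ and lies within $KN^{-b-\kappa}$ of a polynomial of degree at most $s$ in each variable.

From now on, $C$ and the constants in $O(\cdot)$ depend only on $d$ and the parameters in Assumption 2.1 or Definition 2.2. We take $N\ge N_0$, where $N_0$ depends on the same quantities. Smaller systems can be solved by elimination at bounded cost.

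The first lemma extends the scaling estimate of [18].

**Lemma 2.3.** *Under Assumption 2.1, $\|B^{-1}\|\le CN^2$.*

*Proof.* We use nonnegative barrier functions. Replacing their boundary values by zero can only increase their image under $A$. In an exponential direction we may assume, after reflection, that $c_k\ge1/K$, and then $A(1-X_k)\ge1/K$. If $r\ge1/K$, then $A\mathbf 1\ge1/K$. In either case $\|A^{-1}\|\le K$.

Write $D\mathbf 1=r+\sum_kD_k$, where $D_k$ is the vector $a_{e_k}+a_{-e_k}$. Since $\|B^{-1}\|=2\|A^{-1}D\mathbf 1\|$, it suffices to bound each $A^{-1}D_k$. In a parabolic or general direction $D_k\le CN^2$, and we are done.

In an exponential direction, write $h_i=h_k(i)$, $\mu_i=h_i/(2K\varepsilon)$, and $\lambda_i=h_{i+1}/\big(h_i(1+\mu_{i+1})\big)$. By (2.1), $a_{-e_k}\le\lambda_ia_{e_k}$ wherever $x_k=i$. Define

$$g_1=1,\qquad g_{i+1}=1+\lambda_i(g_i+1),\qquad \varphi(x)=\sum_{j=x_k+1}^Ng_j.$$

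At $x_k=i$ we have $A\varphi\ge a_{e_k}g_{i+1}-a_{-e_k}g_i\ge D_k$, so $A^{-1}D_k\le\varphi$. By induction, $g_j+1=2\sum_{i\le j}\prod_{l=i}^{j-1}\lambda_l$. Hence

$$\|\varphi\|\le2\sum_{i=1}^N\Big(1+\frac1{\mu_i}\sum_{j>i}\mu_j\prod_{l=i+1}^j\frac1{1+\mu_l}\Big)\le2\sum_{i=1}^N\Big(1+\frac1{\mu_i}\Big)\le CN^2,$$

because the inner sum telescopes and $1/\mu_i\le2K^2N$. ∎

**Lemma 2.4.** *Under Assumption 2.1, $B$ is admissible with $b=s=2$, $\kappa=\min\{1/16,\,1/(K(d+1))\}$, and $K$ replaced by a constant depending only on $K$ and $d$.*

*Proof.* Lemma 2.3 gives (H1). For (H2), discard every cube containing a node at which $\operatorname{dist}(x_k,\Sigma_k)<2N^{7/8}$ for some $k$, or at which $|c_k|<N^{-1/8}$ for some general direction. This removes at most $CN^{d-1/8}+KN^{d-1/K}L^d\le CN^{d-\kappa}$ nodes. The remaining cubes that meet $\Lambda$ are contained in it. On the convex hull of such a cube, regard (2.1) as a function of a real vector $x$.

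By (b), $X_k'$ varies by a bounded factor within distance $\frac12\operatorname{dist}(t,\Sigma_k)$ of $t$. As $0\le X_k\le1$, it follows that $X_k'(t)\le C/\operatorname{dist}(t,\Sigma_k)$. So, for $1\le j\le3$, the $j$th derivatives of $X_k$, $c_k$ and $r$ with respect to $x$ are $O(N^{-7j/8})$. Integrating (b) also gives $|h_k^{(j)}|\le CN^{-7j/8}h_k$. Each $c_k$ either vanishes identically, or keeps one sign and satisfies $|c_k|\ge\frac12N^{-1/8}$.

Consider the property
$$|\partial^\alpha\psi|\le CN^{-3|\alpha|/4}\psi\qquad\text{for }|\alpha|\le3.$$
It holds for $h_k$, $\bar h_k$ and $c_k^\pm$. It is preserved by sums, by products, and by reciprocals of positive functions, so it holds for $a_e$. It holds for $D$ as well, because $D\ge1/K$ by (d). Therefore $|\partial^\alpha p_e|\le CN^{-3|\alpha|/4}$. On the cube, $p_e$ thus varies by $O(N^{\kappa-3/4})$ and differs from a quadratic Taylor polynomial by $O(N^{3\kappa-9/4})$. Since $\kappa\le1/16$, this proves (H2). ∎

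## 3. The preconditioner

Let $B$ be admissible. We construct an approximate solution of $Bu=g$. Cost means the number of exact arithmetic operations and comparisons. The roots of unity for Fourier transforms, and a few scalar parameters per cube, are evaluated at unit cost.

### 3.1. Preliminaries

Tensor-product interpolation at $(s+1)^d$ equally spaced nodes spread across a cube has a bounded Lebesgue constant. After enlarging $K$, we can therefore find the regular cubes, and polynomials $\pi_e$ with $|p_e-\pi_e|\le\delta_0:=KN^{-b-\kappa}$ on them, in $O(N^d)$ operations.

On each regular cube, replace $p_e$ by $(\pi_e+\delta_0)/(1+8d\delta_0)$. This preserves (2.2) and changes $B$ by $O(N^{-b-\kappa})$, so it preserves admissibility. If $u$ has residual at most $\|g\|$ for the modified matrix, then $\|u\|\le CN^b\|g\|$. Its residuals for the two matrices then differ by at most

$$CN^{-\kappa}\|g\|.\tag{3.1}$$

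Until the end of the proof of Theorem 4.10, we therefore assume that *the $p_e$ are polynomials on each regular cube*.

Set

$$n=\lfloor L^{1/(d+11)}\rfloor,\qquad\sigma=n^{-4},\qquad J=n^5,\qquad\eta=N^{-2b-2},\qquad S=P^n.$$

Thus $n$ is of order $N^\gamma$, where $\gamma=\kappa/(d+11)$, and $n^{d+11}\le L\le N$. Fix an integer $q$, independent of $N$, so large that

$$n^{2d-q/(36d)}\le\eta.\tag{3.2}$$

The *depth* of a node in a regular cube is its maximum-norm distance to the lattice points outside that cube. All other nodes have depth zero. Depths of neighbouring nodes differ by at most one, and

$$\#\{\text{nodes of depth}\le t\}\le CtN^d/L\qquad(t\ge1).\tag{3.3}$$

For each regular cube, let $\bar p_e$ be the values of $p_e$ at one fixed node, and let $P_0$ be the constant-coefficient operator (2.2) with these values. On the cube, $p_e-\bar p_e=O(1/L)$.

### 3.2. The coarse grid

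For a regular cube, define

$$\nu=\tfrac12-\sum_e\bar p_e,\qquad\rho_k=\bar p_{e_k}+\bar p_{-e_k}+\nu,\qquad\ell_k=\max\{1,\sqrt{\rho_kn}\}\le\sqrt n.$$

We will see that $S$ smooths over $\ell_k$ mesh intervals in direction $k$. We coarsen by a smaller factor,

$$m_k=\begin{cases}\lfloor\ell_k^{2/3}\rfloor&\text{if }\ell_k\ge n^{1/(12d)},\\1&\text{otherwise,}\end{cases}$$

and put $m=m_1\cdots m_d\le n^d$ and $G=m_1\mathbb Z\times\dots\times m_d\mathbb Z$. Then

$$\frac{m_k}{\ell_k}\le n^{-1/(36d)}\ \text{ whenever }m_k>1,\qquad\qquad\prod_k\frac{\ell_k}{m_k^2}\le Cn^{-1/12}.\tag{3.4}$$

For the second bound, note that $\sum_k\rho_k\ge\frac12$. The largest $\ell_k$ is therefore at least $\sqrt{n/(2d)}$ and contributes a factor $O(n^{-1/6})$. Every other direction contributes at most $\max\{4,n^{1/(12d)}\}$.

Let $\nabla_kv(x)=v(x+e_k)-v(x)$. On each regular cube take a product of smooth one-dimensional ramps, $0\le\chi\le1$, with $\chi=0$ at depth at most $2n$, $\chi=1$ at depth at least $3n$, and $|\nabla_k^j\chi|\le Cn^{-j}$ for $j\le q$. Set $\chi=0$ outside the regular cubes.

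The coarse grid $\Gamma$ consists of all nodes of depth at most $5n$, together with those deeper nodes that belong to the lattice $G$ of their cube. With $1_G$ the indicator function of that lattice, define

$$W=\operatorname{diag}\big(1-\chi+m\chi1_G\big),\qquad Q=(SW)_{\Gamma\Gamma}.\tag{3.5}$$

The weights in $W$ lie in $[0,n^d]$ and vanish outside $\Gamma$. The coarse operator is $I-Q$.

The interpolation operator $\mathcal I$ copies values at depth at most $5n$. At deeper nodes it uses tensor-product Lagrange interpolation from $G$, with the $q$ nearest points in each direction having $m_k>1$. These points lie within distance $n$ of the node and belong to $\Gamma$. We have $\|\mathcal I\|\le C$, and applying $\mathcal I$ costs $O(N^d)$.

### 3.3. The cycle

1. **Relaxation.** At nodes of depth at most $J$, set $v=\sum_{t=0}^{J-1}(1+\sigma)^{-t-1}P^tg$. At deeper nodes, take $v$ from the solution of $((1+\sigma)I-P_0)v=g$ on their cube, with periodic boundary conditions.
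2. **Coarse solve.** Put $g_1=\sigma v$. Compute $\tilde y$ within $\eta$ of $(I-\tilde Q)^{-1}\tilde Q\,(g_1)_\Gamma$, where $\tilde Q$ is the sparse approximation of $Q$ from Lemma 4.6.
3. **Correction.** Return $u=v+n\,\mathcal I\tilde y$.

## 4. Theory

### 4.1. Relaxation

A Fourier transform on a whole cube would cost $\log L$ operations per node. Marching across a whole cube has linear cost, but amplifies perturbations exponentially in $L$. Following [1], we march across strips, which we take to have logarithmic width.

**Lemma 4.1.** *The periodic problem in step 1 can be solved in $O(L^d)$ operations.*

*Proof.* The matrix is strictly diagonally dominant, so the solution is unique. If all $\bar p_e$ vanish, the matrix is diagonal. Otherwise, permute and reflect the coordinates so that $\alpha=\bar p_{e_1}$ is the largest of them, and put $\beta=\bar p_{-e_1}$. Let $v^i$ and $g^i$ be the restrictions to the plane $x_1=i$. The equations are $Hv^i-\alpha v^{i+1}-\beta v^{i-1}=g^i$, where $H$ is a convolution within the plane. For $V^i=(v^i,v^{i-1})$ they become

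$$V^{i+1}=\mathcal TV^i-(g^i/\alpha,0),\qquad\mathcal T=\begin{bmatrix}H/\alpha&-(\beta/\alpha)I\\I&0\end{bmatrix}.$$

Let $w$ be the power of two in $[\log_2L,2\log_2L)$. It divides $L$. Marching from zero data across each strip of $w$ planes costs $O(L^d)$ in total, and gives the right-hand sides $R^j$ of

$$V^{(j+1)w}-\mathcal T^wV^{jw}=R^j,\qquad j\bmod L/w.$$

This system has $2L^d/w$ unknowns. Fast Fourier transforms in $j$ and in the remaining coordinates cost $O((L^d/w)\log L)=O(L^d)$. They reduce it to $2\times2$ systems with matrices $\omega I-\widehat{\mathcal T}^w$, where $|\omega|=1$ and the hat denotes the symbol. Computing the powers $\widehat{\mathcal T}^w$ costs $O(wL^{d-1})$.

These matrices are nonsingular. Define $\lambda>1$ by $\lambda+\lambda^{-1}-2=\sigma$. For $|z|=1$, taking real parts and using (2.2) gives

$$|\det(zI-\widehat{\mathcal T})|=\frac{|\widehat H-\alpha z-\beta/z|}{\alpha}\ge\frac\sigma\alpha+1-\operatorname{Re}z\ge\frac{|\lambda-z|^2}{2\lambda}.$$

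Multiplying over the roots of $z^w=\omega$, we obtain

$$|\det(\omega I-\widehat{\mathcal T}^w)|\ge2^{-w}\frac{|\lambda^w-\omega|^2}{\lambda^w}\ge\frac{\sigma}{L^2}.\tag{4.1}$$

Solve the $2\times2$ systems, transform back, and march across each strip once more. ∎

**Lemma 4.2.** *Step 1 costs $O(N^d)$. If $\|g\|\le1$, then*

$$\|g-Bv-g_1\|\le C/n,\qquad\|g_1\|\le C,\qquad\|Bg_1\|\le C\sigma.$$

*Proof.* The truncated series needs $J$ sweeps over the nodes of depth at most $2J$. By (3.3), this costs $O(J^2N^d/L)=O(N^d)$. Lemma 4.1 accounts for the other nodes.

Let $v^*=(B+\sigma I)^{-1}g=\sum_{t\ge0}(1+\sigma)^{-t-1}P^tg$. The terms with $t\ge J$ contribute at most $\sigma^{-1}(1+\sigma)^{-J}\le n^4e^{-n/2}$. The same holds for the corresponding series of the periodic problem. A path of fewer than $J$ steps from a node $x$ of depth greater than $J$ stays in its cube, so $|(P^tg-P_0^tg)(x)|\le Ct/L$ for $t<J$. Hence

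$$\|v-v^*\|\le CJ^2/L+2n^4e^{-n/2}\le C/n.$$

The claims follow from $Bv^*=g-\sigma v^*$ and $\|\sigma v^*\|\le1$. ∎

### 4.2. The coarse-grid operator

We first show that both the rows and the columns of $S$ are smooth inside a regular cube.

**Lemma 4.3.** *For each regular cube there is a nearest-neighbour operator $\bar P$ on $\mathbb Z^d$, with the same stencil as $P$ on the cube, such that $\bar S=\bar P^n$ satisfies*

$$\|\nabla_k^j\bar S\|+\|\bar S\nabla_k^j\|\le C\ell_k^{-j},\qquad0\le j\le q,\quad1\le k\le d.\tag{4.2}$$

*Moreover, for each offset $z$, the function $x\mapsto S(x,x+z)$ on the nodes of the cube of depth greater than $n$ lies within $Cn^{-q}$ of a polynomial of degree at most $qs$ in each variable.*

*Proof.* We begin with $P_0$. Write $Z_zv(x)=v(x+z)$. Choose $e\in\{\pm e_k\}$ to maximize $\alpha=\bar p_e$. Then $P_0=2\alpha R+R'$, where $R=\frac12(I+Z_e)$ and $R'$ is a nonnegative convolution of norm at most $1-2\alpha$. The binomial coefficients are unimodal, so

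$$\|\nabla_kR^i\|=2^{1-i}\binom{i}{\lfloor i/2\rfloor}\le\frac2{\sqrt{i+1}}.$$

The binomial theorem and the Cauchy–Schwarz inequality now give

$$\|\nabla_kP_0^t\|\le2\Big(\sum_{i=0}^t\binom ti\frac{(2\alpha)^i(1-2\alpha)^{t-i}}{i+1}\Big)^{1/2}\le\frac2{\sqrt{2\alpha t}}.$$

We also have $\|\nabla_kP_0^t\|\le2(1-\nu)^t\le2\min\{1,(\nu t)^{-1/2}\}$. Since $\rho_k\le2\alpha+\nu$, these bounds imply $\|\nabla_kP_0^t\|\le3\min\{1,(\rho_kt)^{-1/2}\}$. Splitting $t$ into $j$ nearly equal parts gives

$$\|\nabla_k^jP_0^t\|\le C\ell_k^{-j}\qquad\text{for }j\le q\text{ and }t\ge n/(2q).\tag{4.3}$$

The polynomial $p_e-\bar p_e$ has bounded degree and is $O(1/L)$ on the cube. By Lagrange's formula, its derivatives of order $l$ are $O(L^{-1-l})$ on the concentric cube of three times the size. Let $\phi_e$ be its product with a smooth cutoff, at scale $L$, that equals one on the cube and is supported in the larger cube. Put $E=\sum_e\phi_eZ_e$ and $\bar P=P_0+E$. We have

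$$\nabla_kE-E\nabla_k=\sum_e(\nabla_k\phi_e)Z_{e+e_k}.$$

Repeating this, the $l$-fold commutator of $\nabla_k$ with $E$ has norm $O(L^{-1-l})$ for $l\le q$.

Expand $\bar S=\sum_iS_i$, where $S_i$ is the sum of the $\binom ni$ products

$$P_0^{t_0}EP_0^{t_1}\cdots EP_0^{t_i},\qquad t_0+\dots+t_i=n-i.$$

The terms with $i\ge q$ have total norm at most $\sum_{i\ge q}(Cn/L)^i\le Cn^{-q}$. If $i<q$, some exponent in each product is at least $n/(2q)$. Move $\nabla_k^j$, from either end, to that power of $P_0$. It commutes with $P_0$, and each commutator with $E$ supplies a factor $O(1/L)=O(1/\ell_k)$. By (4.3), the differentiated product has norm at most $CL^{-i}\ell_k^{-j}$. Summing proves (4.2).

Finally, if $x$ has depth greater than $n$, every path of $n$ steps from $x$ stays in the cube. Then $S(x,x+z)=\bar S(x,x+z)$, and $S_i(x,x+z)$ is a polynomial in $x$ of degree at most $is$ in each variable. The required polynomial is $\sum_{i<q}S_i(x,x+z)$. ∎

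**Lemma 4.4.** *We have*

$$\|S(I-W)S\|\le C\eta,\qquad\|S(I-W)\mathbf 1\|\le C\eta,\qquad\|SW\|\le1+C\eta.\tag{4.4}$$

*For every vector $\xi$,*

$$\|S\xi-\mathcal I(S\xi)_\Gamma\|\le C\eta\|\xi\|.\tag{4.5}$$

*Proof.* On a regular cube, $m1_G(y)=\sum_\theta\exp(\mathrm i\theta\cdot y)$, where $\theta_k$ ranges over $\frac{2\pi}{m_k}\{0,\dots,m_k-1\}$. The diagonal entries of $I-W$ there are therefore $-\chi(y)\sum_{\theta\ne0}\exp(\mathrm i\theta\cdot y)$.

If $\chi(y)\ne0$, every path of $n$ steps that starts or ends at $y$ stays in the cube of $y$. Row $y$ and column $y$ of $S$ then agree with those of $\bar S$. In particular, row $x$ of $S(I-W)$ involves only the cube containing $x$, and it vanishes if that cube is not regular. Let $\|\xi\|\le1$, and extend $\xi$ by zero. Entry $x$ of $S(I-W)S\xi$, or of $S(I-W)\mathbf 1$, equals

$$-\sum_{\theta\ne0}\ \sum_{y\in\mathbb Z^d}\exp(\mathrm i\theta\cdot y)\,\psi(y),\qquad\psi(y)=\bar S(x,y)\chi(y)\varphi(y).$$

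Here $\varphi=\bar S\xi$ or $\varphi=1$ respectively, and $\chi$ is the cutoff of this cube alone.

By the discrete product rule and both halves of (4.2), $\sum_y|\nabla_k^q\psi(y)|\le C\ell_k^{-q}$. For $\theta\ne0$, choose $k$ with $\theta_k\ne0$. Then $m_k>1$ and $|\exp(\mathrm i\theta_k)-1|\ge4/m_k$. Summing by parts $q$ times in direction $k$ bounds the inner sum by $C(m_k/\ell_k)^q$. There are fewer than $n^d$ values of $\theta$, so (3.4) and (3.2) give the first two bounds in (4.4). The third follows because $SW\ge0$ and $S\mathbf 1\le\mathbf 1$.

The error in (4.5) is zero at depth at most $5n$. At a deeper node, $S\xi=\bar S\xi$ at that node and at its interpolation points. Apply the discrete Taylor formula one direction at a time, using the bounded Lebesgue constants. This bounds the error by $C\sum_{k:\,m_k>1}m_k^q\|\nabla_k^q\bar S\xi\|$, which is at most $C\eta\|\xi\|$. ∎

**Corollary 4.5.** *The matrix $I-Q$ is a nonsingular M-matrix, and $\|(I-Q)^{-1}\|\le CN^b$.*

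*Proof.* Since $P\ge0$, $\|P\|\le1$ and $I-P$ is invertible, the Perron–Frobenius theorem gives $B^{-1}=\sum_tP^t$. Hence $\varphi=\sum_{j\ge0}S^j\mathbf 1$ satisfies $\mathbf 1\le\varphi\le CN^b\mathbf 1$ and $\varphi=\mathbf 1+S\varphi$. By (4.4),

$$\|SW\varphi-S\varphi\|\le\|S(W-I)\mathbf 1\|+\|S(W-I)S\varphi\|\le C\eta N^b\le\tfrac12.$$

Thus $(I-Q)\varphi_\Gamma\ge\frac12\mathbf 1$. As $Q\ge0$, the inverse exists and is nonnegative, and $(I-Q)^{-1}\mathbf 1\le2\varphi_\Gamma$. ∎

Forming $P^n$ would be too expensive. The next lemma avoids doing so.

**Lemma 4.6.** *In $O(N^d)$ operations one can compute $\tilde Q\ge0$ with $\|\tilde Q\|\le1$ and $\|Q-\tilde Q\|\le C\eta$. Its order and its number of nonzero entries are $O(N^dn^{-1/13})$.*

*Proof.* A single row of $S$ has $O(n^d)$ nonzero entries. It can be computed in $O(n^{d+1})$ operations by multiplying a unit row vector by $P$ repeatedly. We compute all rows of $Q$ of depth at most $5n$ in this way. By (3.3), the work and the number of entries are $O(N^dn^{d+2}/L)=O(N^d/n)$.

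Each regular cube has $O(L^d/m)$ further rows. In these, $Q(x,x+z)=mS(x,x+z)$ for $z\in G$, and the other entries vanish. Put $\mu_k=\bar p_{e_k}-\bar p_{-e_k}$. For $|\lambda|\le1$ and $\psi(y)=\exp(\lambda y_k)$, the inequality $\exp(\pm\lambda)\le1\pm\lambda+\lambda^2$ shows that, on the cube,

$$P\psi\le\exp(\lambda\mu_k+\lambda^2\rho_k+C/L)\,\psi.$$

Iterating $n$ times with $\lambda=\pm1/\ell_k$ gives

$$\sum_zS(x,x+z)\exp\big(|z_k-n\mu_k|/\ell_k\big)\le C.$$

Keep only the offsets $z\in G$ with $|z_k|\le n$ and $|z_k-n\mu_k|\le(2b+3)\ell_k\ln N$ for all $k$. The entries dropped from a row sum to at most $CmN^{-2b-3}\le C\eta$. By (3.4), the number kept in the cube is at most

$$C\frac{L^d}m\prod_k\frac{\ell_k\ln N}{m_k}\le CL^d(\ln N)^dn^{-1/12}\le CL^dn^{-1/13}.$$

The same expression bounds the number of these rows.

To evaluate the entries, compute the rows of $S$ at $(qs+1)^d$ equally spaced nodes spread across the part of the cube of depth greater than $5n$. This costs $O(n^{d+1})$ per cube. For each offset that is kept, interpolate in $x$. Each entry then costs $O(1)$. By the last part of Lemma 4.3, the total error in a row is $O(n^{2d-q})=O(\eta)$.

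Finally, replace negative entries by zero, and divide each row by its sum if that sum exceeds one. Since $Q\ge0$ and $\|Q\|\le1+C\eta$, the error remains $O(\eta)$. ∎

Corollary 4.5 and a Neumann series now give $\|(I-\tilde Q)^{-1}\|\le CN^b$.

### 4.3. The coarse-grid solve

A *directed Laplacian* is a square matrix with nonpositive off-diagonal entries and zero column sums. We use the following result, in which $^+$ denotes the pseudoinverse.

**Theorem 4.7** (Kyng, Meierhans and Probst Gutenberg [10, Theorem 1.2]). *Let $\mathcal L$ be a directed Laplacian with $M$ nonzero entries, let $\xi$ be in its range, and let $0<\vartheta<1$. Suppose we are given an upper bound $\mathcal K$ for $\|\mathcal L\|_2\|\mathcal L^+\|_2$ and for the same quantity for the diagonal of $\mathcal L$. Then a deterministic algorithm computes $y$ with $\|y-\mathcal L^+\xi\|_2\le\vartheta\|\mathcal L^+\xi\|_2$ in time $M^{1+o(1)}\log^{O(1)}(\mathcal K/\vartheta)$.*

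The passage to diagonally dominant systems is due to [4]. We include the short version that we need.

**Lemma 4.8.** *If $\|g\|\le1$, step 2 costs $o(N^d)$ operations once $\tilde Q$ is known.*

*Proof.* Let $H$ have the sparsity pattern of $I-\tilde Q$ or of its transpose. Suppose it has nonpositive off-diagonal entries and nonnegative column sums, and that $\|H\|,\|H^{-1}\|\le N^C$. For a vector $\xi$ with entries in $[1,N^C]$, put

$$Y=\begin{bmatrix}I\\-\mathbf 1^\top\end{bmatrix},\qquad\mathcal L=Y\begin{bmatrix}H&-\xi\end{bmatrix}.$$

This is a directed Laplacian. The first factor has full column rank and the second has full row rank. Their singular values lie between fixed powers of $N$, and hence so do the nonzero singular values of $\mathcal L$. The same is true of its diagonal entries, since each is half the absolute sum of its column.

The solution $(y,t)$ of $\mathcal L(y,t)=Y\xi$ with least Euclidean norm has

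$$y=(1+t)H^{-1}\xi,\qquad1+t=\big(1+\|H^{-1}\xi\|_2^2\big)^{-1}.$$

So Theorem 4.7 yields $H^{-1}\xi$, to within any fixed negative power of $N$, in

$$(N^dn^{-1/13})^{1+o(1)}(\log N)^{O(1)}=o(N^d)$$

operations. Any polynomially bounded right-hand side is a difference of two such vectors $\xi$.

Apply this first with $H=(I-\tilde Q)^\top$, to find $w$ with $\|(I-\tilde Q)^\top w-\mathbf 1\|\le\frac12$. Since $(I-\tilde Q)^{-1}=\sum_j\tilde Q^j\ge I$, the entries of $w$ lie in $[\frac12,N^C]$. Then $H=\operatorname{diag}(w)(I-\tilde Q)$ has positive column sums, and a second application solves the coarse system. ∎

### 4.4. Convergence and cost

The coarse grid approximates $I-S=\Phi B$, where $\Phi=\sum_{t=0}^{n-1}P^t$. The last lemma lets us use the scalar $n$ in place of $\Phi$ in step 3.

**Lemma 4.9.** *The matrix $\Phi$ is invertible, and $\|\Phi^{-1}\|\le n$.*

*Proof.* Let $\zeta$ range over the $n$th roots of unity other than $1$. We have $\|P-\frac12I\|\le\frac12$ and $|\zeta-\frac12|^2=\frac14+\frac12|1-\zeta|^2$. Therefore

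$$\|(\zeta I-P)^{-1}\|\le\big(|\zeta-\tfrac12|-\tfrac12\big)^{-1}\le4|1-\zeta|^{-2}.$$

Partial fractions give $\Phi^{-1}=\frac1n\sum_\zeta\zeta(1-\zeta)(\zeta I-P)^{-1}$. The bound follows from $|1-\zeta|\ge4/n$. ∎

These estimates combine to give the convergence factor of the cycle.

**Theorem 4.10.** *Let $B$ be admissible, let $N\ge N_0$, and let $\gamma=\kappa/(d+11)$. For every $g$, the cycle of Section 3 takes $O(N^d)$ operations, including setup, and returns $u$ with*

$$\|g-Bu\|\le CN^{-\gamma}\|g\|.$$

*The constants and $N_0$ depend only on $d$, $K$, $b$, $s$ and $\kappa$.*

*Proof.* The cycle is applied after scaling $g$ to have norm one. The cost is given by Lemmas 4.2, 4.6 and 4.8. Below, $O(\cdot)$ also denotes a vector with norm of that order.

Let $y_\Gamma=(I-Q)^{-1}Q(g_1)_\Gamma$ be the exact coarse solution. Put $\xi=W_{\Gamma\Gamma}(y_\Gamma+(g_1)_\Gamma)$, extended by zero, and $y=S\xi$. By (3.5), $y$ agrees with $y_\Gamma$ on $\Gamma$, so $y=SW(y+g_1)$. By Corollary 4.5, $\|\xi\|\le Cn^dN^b$, and hence $\eta\|\xi\|\le C/N\le C\sigma$. It follows from (4.4) that

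$$(I-S)y=SWg_1+S(W-I)S\xi=SWg_1+O(\sigma).$$

By Lemma 4.2, $\|P^tg_1-g_1\|\le t\|Bg_1\|\le Ct\sigma$. Consequently $\Phi g_1=ng_1+O(n^2\sigma)$, and

$$SWg_1=SW(g_1-Sg_1)+S(W-I)Sg_1+S^2g_1=g_1+O(n\sigma).$$

Combining these identities gives

$$\Phi(nBy-g_1)=n(I-S)y-\Phi g_1=O(n^2\sigma).$$

Lemma 4.9 then yields $\|nBy-g_1\|\le Cn^3\sigma=C/n$.

For the computed coarse solution, the resolvent identity gives $\|\tilde y-y_\Gamma\|\le CN^{2b}\eta\le C\sigma$. Together with (4.5), this shows that $\|y-\mathcal I\tilde y\|\le C\sigma$. Hence

$$g-Bu=(g-Bv-g_1)+(g_1-nBy)+nB(y-\mathcal I\tilde y)=O(1/n).$$

Returning to the unmodified matrix adds the term (3.1), which is smaller. ∎

**Theorem 4.11.** *Suppose Assumption 2.1 holds. There is a deterministic algorithm which, for every $\varepsilon\in(0,1]$, $N\ge2$, $\delta\in(0,1)$ and right-hand side $F$, computes $\tilde U$ with*

$$\|\tilde U-A^{-1}F\|\le\delta\,\|A^{-1}F\|$$

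*in at most $CN^d\big(1+\ln(1/\delta)/\ln N\big)$ exact arithmetic operations, where $C$ depends only on $d$ and $K$. In particular, for every fixed $p$, the tolerance $\delta=N^{-p}$ is reached in $O(N^d)$ operations, uniformly in $\varepsilon$. The same conclusion holds with $A$ replaced by any admissible matrix, with $C$ depending on $d$ and the parameters of Definition 2.2.*

*Proof.* By Lemma 2.4, $B=(2D)^{-1}A$ is admissible. Let $U=A^{-1}F$ and $g=(2D)^{-1}F=BU$, so that $\|g\|\le\|U\|$. Increase $N_0$ so that the factor in Theorem 4.10 is at most $N^{-\gamma/2}$. Starting from zero, repeatedly apply the cycle to the current residual and add the result. After $j$ cycles, (H1) bounds the error by $CN^{b-j\gamma/2}\|U\|$. Thus $j=O(1+\ln(1/\delta)/\ln N)$ cycles suffice. This argument uses only admissibility, which proves the last statement. ∎

**Remark 4.12 (spectrum).** If the system with $I-\tilde Q$ is solved exactly, the cycle is a linear preconditioner. Theorem 4.10 then places every eigenvalue of the preconditioned matrix within $CN^{-\gamma}$ of $1$. Unlike the bounds of [13], this requires no relation between $\varepsilon$ and $N$. It also comes from a norm estimate, so nonnormality cannot delay the convergence of the scaled residual.

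**Remark 4.13 (growth in the marching step).** The linear cost in Lemma 4.1 does not depend on exponentially large intermediate numbers. If some direction is exponential, then $D-r\ge1/K$ and $r\le K$, so $\alpha\ge1/C$ on every regular cube. Hence $\|\mathcal T^i\|\le(2/\alpha)^w\le L^C$ for $i\le w$. By (4.1), the inverses of the $2\times2$ systems are also bounded by a power of $N$, independently of $\varepsilon$. We have not carried out a rounding-error analysis of the whole algorithm.

## 5. Conclusions

Under Assumption 2.1, upwind systems on layer-adapted meshes can be solved to any algebraic tolerance, in the maximum norm, with a bounded number of arithmetic operations per unknown. The bound holds in every fixed dimension and is uniform over the whole range from diffusion to convection dominance. The proof uses the differential equation only to verify a polynomial stability bound and the smoothness of the stencil outside a small set.

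Two questions remain. The exponent $\gamma$ obtained here is very small and the order $q$ very large, so it is not known whether a positive sampled coarse operator of the form (3.5) is effective with moderate parameters. The argument also depends on the sign pattern of the matrix, and does not cover streamline-diffusion finite elements or other nonmonotone schemes.
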